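# Sharp bounds for the starting block of an all-at-once system from Volterra subdiffusion equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhao, Gu and Ostermann discretize subdiffusion of order $\beta\in(0,1)$ with $m$ graded time steps followed by uniform steps of size about $1/M$. Their all-at-once system consists of an unstructured starting block of size $m$ and a Toeplitz block. We determine how small the starting block can be. The source is zero, and the time coefficients do not depend on the spatial matrix $B$. The error is the maximum over the time levels, in the worst case over symmetric $B\le -I$ and data with $\|(-B)^\theta u_0\|\le1$.

For $0<\theta\le1$, we first find the least error of the $L1$ scheme, up to constants, over all meshes with $m$ arbitrary steps and $M$ steps of $K$ sizes. If $K=1$, the order $2-\beta$ requires $m\ge cM$. If $m$ is bounded, $\Theta(\log\log M)$ sizes are necessary and sufficient.

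We then allow arbitrary coefficients in the starting block. We keep the Toeplitz block of the $L1$ scheme (order $p=2-\beta$) or of BDF convolution quadrature (order $p\le6$). For $0\le\theta\le1$, the smallest starting block that gives order $p$ at all points of the uniform grid has size
$$\Big(\frac{\beta(p-\theta\beta)}{\pi^2(2-\beta)}+o(1)\Big)\log^2M .$$
A diagonal block attains this size. For the $L1$ scheme, a block of size $O(\log^2M)$ also suffices for $C^2$ sources.

*Keywords:* All-at-once discretization, Graded time steps, Starting weights, Lower bounds, Rational approximation

## 1. Introduction

Transport in disordered media is often slower than Brownian motion, and equations with a power-law memory are a standard model for it [1]. We consider
$$\partial_t^\beta u=Bu+f(t),\quad 0<t\le1,\qquad u(0)=u_0, \tag{1.1}$$
where $0<\beta<1$ and $\partial_t^\beta u(t)=\frac1{\Gamma(1-\beta)}\int_0^t(t-s)^{-\beta}u'(s)\,ds$. The real symmetric matrix $B\le-I$ may have any size. A typical example is a discretization of $\kappa\Delta$ with Dirichlet conditions.

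The $L1$ scheme has order $2-\beta$ for smooth solutions [2], but solutions of Eq. (1.1) are generally singular at $t=0$. Graded meshes restore this order at all time levels [3–5]. On uniform meshes, Lubich's starting weights [6,7] restore the order for fractional ordinary differential equations. For partial differential equations they rely on compatibility conditions, as discussed in [8]. The corrected schemes of Jin, Li and Zhou [8] and of Yan, Khan and Ford [9] need no such conditions. However, their error bounds deteriorate as $t\to0$.

Uniform meshes are attractive when all time levels are computed at once, since the system is then block Toeplitz and has fast solvers [10–12]. Following [4, Remark 8], Zhao, Gu and Ostermann [13] grade the mesh only on an initial interval $[0,T_0]$. They use a banded preconditioner for the resulting starting block and an $\alpha$-circulant one for the Toeplitz block. In their experiments, the Toeplitz block needs one or two iterations. The starting block contains a fixed fraction of the unknowns, and its iteration count grows under refinement.

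In this paper, we ask how far the starting block can be reduced without losing accuracy. Let $p$ be the order of the scheme, let $\theta\in[0,1]$ measure the smoothness of $u_0$, and put
$$\gamma=p-\theta\beta,\qquad \mu=\pi\sqrt{(2-\beta)\gamma/\beta}. \tag{1.2}$$
We take $f=0$ and time coefficients independent of $B$. For the worst-case error (2.1) over $B$ and $u_0$, we obtain two answers.

* Suppose that only the mesh of the $L1$ scheme may be chosen, and that $\theta>0$. With $m$ arbitrary steps and $M\ge m\ge1$ steps of $K$ sizes, the least error is of exact order $M^{-p}(M/m)^{p(\gamma/p)^K}$ (Theorem 3.1). For $K=1$ this is $M^{-\theta\beta}m^{-\gamma}$, so the fixed fraction used in [13] is necessary for order $p$.
* Suppose that the coefficients of the starting block may be chosen as well. Then the factor $m^{-\gamma}$ improves to $e^{-\mu\sqrt m}$, up to a power of $m$. No starting block does better until the error reaches $M^{-p}$ (Theorems 3.2 and 3.3). This gives the size stated in the abstract (Theorem 3.4).

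The second lower bound covers graded starts, starting weights and corrected first steps together. An upper bound of order $\log^2M$ is to be expected from numerical Laplace inversion on geometrically growing time windows [14]. To our knowledge, the lower bound, the sharp constant and the trade-off in Theorem 3.1 are new.

Several tools come from earlier work. Lemma 3.1 adapts Kopteva's argument [5], and meshes with several transition points are familiar in singular perturbation theory [15]. Integrating the logarithm of a rational function against $dt/t$ goes back to Newman [16] and Gonchar [17]. We use the tapered poles of [18,19] and the skeleton approximation of the Cauchy kernel, see [20]. The factor $\sqrt{2-\beta}$ also occurs in [19], for scalar approximation on V-shaped sets. Shared real poles for the exponential on a time window are studied in [21].

Section 2 defines the schemes and the error. Section 3 proves the lower and upper bounds. Section 4 treats time-dependent sources, and Section 5 concludes.

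## 2. The all-at-once system

Until Section 4 we take $f=0$. Let $\|\cdot\|$ be the Euclidean norm and $\|v\|_\theta=\|(-B)^\theta v\|$. For a scheme with approximations $u^k\approx u(t_k)$, define
$$\mathcal E_\theta=\sup_{B\le-I,\ \|u_0\|_\theta\le1}\ \max_k\|u^k-u(t_k)\|
=\sup_{\lambda\ge1}\lambda^{-\theta}\max_k\big|U_k-E_\beta(-\lambda t_k^\beta)\big|. \tag{2.1}$$
Here $U_k$ is the approximation for $B=-\lambda$ and $u_0=1$, and $E_\beta$ is the Mittag-Leffler function. The equality follows by diagonalizing $B$. We set $\mathcal E_\theta=\infty$ if the scheme is singular for some $\lambda\ge1$.

Constants $c,C>0$ depend only on $\beta$, $\theta$ and the Toeplitz weights below, unless stated otherwise. We use two standard facts [22]. The function $E_\beta(-t^\beta)$ is completely monotone, and
$$|\partial_t^iE_\beta(-\lambda t^\beta)|\le C\,t^{-i}\frac{\lambda t^\beta}{1+\lambda t^\beta}\le C\lambda^\theta t^{\theta\beta-i},\qquad i=1,2. \tag{2.2}$$

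### 2.1. The time-stepping scheme

Consider a mesh $0=t_0<t_1<\cdots$ of $[0,1]$ with steps $\tau_k=t_k-t_{k-1}$. Let $\Pi$ denote piecewise linear interpolation. The $L1$ scheme is $\delta_t^\beta u^k=Bu^k+f(t_k)$ with $u^0=u_0$, where
$$\delta_t^\beta u^k=\partial_t^\beta(\Pi u)(t_k)=\sum_{j=1}^kA_{kj}(u^j-u^0).$$
Since the kernel is decreasing,
$$A_{kk}=\frac{\tau_k^{-\beta}}{\Gamma(2-\beta)},\qquad A_{kj}<0\ \ (j<k),\qquad \sum_{j=1}^kA_{kj}\ge\frac{t_k^{-\beta}}{\Gamma(1-\beta)}. \tag{2.3}$$

Let $D^\beta$ be the Riemann–Liouville derivative and $c_\beta=\beta/\Gamma(1-\beta)$. If $\chi$ is integrable, Lipschitz near $t$, and $\chi(t)=0$, then Marchaud's formula reads
$$D^\beta\chi(t)=-c_\beta\int_0^t\chi(s)(t-s)^{-1-\beta}ds. \tag{2.4}$$
Hence the error $e^k=u^k-u(t_k)$ satisfies
$$\delta_t^\beta e^k-Be^k=r^k:=c_\beta\int_0^{t_k}(\Pi u-u)(s)\,(t_k-s)^{-1-\beta}ds. \tag{2.5}$$

### 2.2. The all-at-once system with a general starting block

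Let $W=(\omega_{k-j})_{k\ge j\ge1}$ be an infinite lower triangular Toeplitz matrix with one of the following sets of weights.

* **$L1$ weights**, $p=2-\beta$. Here $\omega_j=b_j-b_{j-1}$, where $b_{-1}=0$ and $b_j=[(j+1)^{1-\beta}-j^{1-\beta}]/\Gamma(2-\beta)$.
* **BDF weights**, $p\in\{1,\dots,6\}$. Here $\sum_j\omega_jz^j=\varphi(z)^\beta$, where $\varphi(z)=\sum_{j=1}^p(1-z)^j/j$.

Put $a(s)=\sum_j\omega_je^{-js}$. Sections 3.2 and 3.3 use only the following properties of the weights.

**Lemma 2.1.** *We have $\sum_j|\omega_j|<\infty$ and $\|(W+x)^{-1}\|_\infty\le C/x$ for $x>0$. Moreover, for some $c_*\ne0$,*
$$a(s)-s^\beta=(c_*+o(1))\,s^{\beta+p}\qquad(s\to0,\ \operatorname{Re}s\ge0). \tag{2.6}$$

**Proof.** For the $L1$ weights, $\sum_{j\ge1}|\omega_j|=\omega_0$, which gives the first two claims. Also,
$$a(s)=\frac{4\sinh^2(s/2)}{\Gamma(2-\beta)}\sum_{j\ge1}j^{1-\beta}e^{-js}.$$
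The sum equals $\Gamma(2-\beta)s^{\beta-2}+\zeta(\beta-1)+O(s)$ by [23, Eq. 25.12.12]. Thus $c_*=\zeta(\beta-1)/\Gamma(2-\beta)\ne0$.

For the BDF weights, $\varphi(e^{-s})=s-s^{p+1}/(p+1)+O(s^{p+2})$, so $c_*=-\beta/(p+1)$. In the closed unit disc, $\varphi$ takes no negative value, and its only zero is the simple zero $z=1$ [24]. Hence
$$|(\varphi^\beta)'(z)|\le C|1-z|^{\beta-1},\qquad |\varphi(z)^\beta+x|\ge c(|1-z|^\beta+x).$$
Hardy's inequality [25] states that $\sum_{j\ge1}|h_j|\le\frac12\sup_{r<1}\int_{-\pi}^{\pi}|h'(re^{it})|\,dt$ for $h=\sum h_jz^j$. Apply it to $\varphi^\beta$ and to $1/(\varphi^\beta+x)$. The first two claims follow from $|1-re^{it}|\ge|t|/\pi$ and $\int_0^\infty t^{\beta-1}(t^\beta+x)^{-2}dt=1/(\beta x)$. $\square$

Take the uniform grid
$$t_k=(k+d)\tau,\quad 1\le k\le M,\qquad \tau=1/(M+d),\quad 0\le d<1 .$$
A *scheme with a starting block of size $m$* consists of two subproblems:
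$$(A_{11}\otimes I-I\otimes B)\tilde{\boldsymbol u}_1=\eta_1\otimes u_0+\eta_1'\otimes Bu_0, \tag{2.7a}$$
$$(A_{22}\otimes I-I\otimes B)\tilde{\boldsymbol u}_2=\eta_2\otimes u_0+\eta_2'\otimes Bu_0-(A_{21}\otimes I)\tilde{\boldsymbol u}_1. \tag{2.7b}$$
The matrix $A_{11}$ has order $m$. For some $0\le k_0\le M$, the matrix $A_{22}$ is the leading section of $\tau^{-\beta}W$ of order $M-k_0$, and $\tilde{\boldsymbol u}_2=(u^{k_0+1},\dots,u^M)$. Each $u^k$ with $k\le k_0$ is a linear combination of $u_0$ and the $m$ blocks of $\tilde{\boldsymbol u}_1$.

The coefficients of these combinations and the entries of $A_{11},A_{21},\eta_i,\eta_i'$ are arbitrary complex numbers. They, $d$ and $k_0$ may depend on everything except $B$ and $u_0$. The error (2.1) is taken over all $1\le k\le M$.

The system of [13] has this form, with $m=M_0$, $T_0=(k_0+d)\tau$ and linear interpolation on $[0,T_0]$. Schemes with $m$ starting weights have $k_0=m$. The corrected schemes of [8,9] have $m=0$.

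For $B=-\lambda$ and $u_0=1$, write $x=\lambda\tau^\beta$ and $Q(x)=\det(\tau^\beta A_{11}+x)$. By Cramer's rule, $Q\tilde{\boldsymbol u}_1$ and $QU_k$, $k\le k_0$, are polynomials of degree at most $m$. Together with Eq. (2.7b), this gives polynomials $P_k$ such that
$$[(W+x)U(x)]_k=P_k(x)/Q(x),\qquad \deg P_k\le m+1,\quad 1\le k\le M. \tag{2.8}$$

## 3. Lower and upper bounds for the starting block

### 3.1. The $L1$ scheme with few step sizes

In this subsection $p=2-\beta$, and the error is measured at all mesh points. We need an upper and a lower estimate on general meshes.

**Lemma 3.1.** *Let $0<\alpha\le p$. Suppose that, for all $j$ and all $s\in[t_{j-1},t_j]$,*
$$\|(\Pi u-u)(s)\|\le N\tau_j(t_j-s)t_j^{\alpha-2},\qquad \tau_j\le h\,t_j^{1-\alpha/p}.$$
*Then $\max_k\|e^k\|\le CNh^p$.*

**Proof.** On the $j$th cell, $\|\Pi u-u\|\le N(\tau_j/t_j)^pt_j^\alpha\le Nh^p$. Thus $[0,t_k/2]$ contributes at most $CNh^pt_k^{-\beta}$ to $\|r^k\|$.

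On $[t_k/2,t_k]$ we have $\|(\Pi u-u)(s)\|\le CNt_k^{\alpha-2}H\min\{H,t_k-s\}$, where $H=ht_k^{1-\alpha/p}$. This part contributes at most $CNt_k^{\alpha-2}H^p=CNh^pt_k^{-\beta}$.

Finally, let $k$ maximize $\|e^k\|$. Since $\|(A_{kk}-B)e^k\|\ge A_{kk}\|e^k\|$, Eqs. (2.3) and (2.5) give $t_k^{-\beta}\|e^k\|\le\Gamma(1-\beta)\|r^k\|$. $\square$

**Lemma 3.2.** *There is a constant $C_1$ such that, on every mesh and for every $n$,*
$$\sum_{k=1}^n\tau_k^{1+p}\le C_1\,\mathcal E_\theta\,t_n^{1+\gamma}.$$

**Proof.** Choose $\lambda=t_n^{-\beta}\ge1$ in (2.1) and rescale time by $t_n$. It then suffices to prove $e^n\ge c\sum_{k\le n}\tau_k^{1+p}$ when $t_n=1$ and $u(t)=E_\beta(-t^\beta)$.

We have $u''\ge u''(1)>0$ on $(0,1]$. Hence the integrand in (2.5) is nonnegative, and the last cell gives $r^k\ge c\tau_k^p$. By (2.3), the matrix $G=(A+I)^{-1}$ is nonnegative. It remains to prove that $G_{nk}\ge c\tau_k$.

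Fix $k\le n$. Put $v(t)=-u'(t-t_{k-1})$ for $t>t_{k-1}$, and $v(t)=0$ otherwise. For $t>t_{k-1}$, this function is positive, decreasing and convex, and $D^\beta v+v=0$. Define $V^j=v(t_j)$ for $j\ne k$, and
$$V^k=\frac2{\tau_k}\int_{t_{k-1}}^{t_k}v(t)\,dt,\qquad\text{so that}\qquad v(t_k)\le V^k\le C\tau_k^{\beta-1}.$$

The function $\chi=\Pi V-v$ vanishes before the $k$th cell and is nonnegative after it. On the $k$th cell it is increasing and has mean zero. Its integral over that cell against any bounded increasing weight is therefore nonnegative. By (2.4),
$$\delta_t^\beta V^j+V^j=D^\beta\chi(t_j)\le0\qquad(j>k).$$
The left-hand side vanishes for $j<k$ and is at most $C/\tau_k$ for $j=k$. Multiplying by $G$, we obtain $CG_{nk}/\tau_k\ge V^n\ge-u'(1)>0$. $\square$

**Theorem 3.1.** *Let $0<\theta\le1$, $\rho=\gamma/p$, $1\le m\le M$ and $K\ge1$. Consider all meshes made of at most $m$ arbitrary steps and at most $M$ further steps that take at most $K$ values. The steps may occur in any order. Over these meshes, the $L1$ scheme satisfies*
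$$c\,M^{-p}(M/m)^{p\rho^K}\le\inf\mathcal E_\theta\le C\,M^{-p}(M/m)^{p\rho^K}.$$
*The upper bound is attained by a graded mesh followed by at most $K$ uniform meshes.*

**Proof.** *Lower bound.* Call the $K$ values regular sizes, and put $h=(2C_1\mathcal E_\theta)^{1/p}$. By Lemma 3.2, the steps in $[0,t_n]$ that exceed $ht_n^\rho$ have total length at most $t_n/2$.

For $0<t\le1$, let $\bar\tau(t)$ be the largest regular size not exceeding $2ht^\rho$, or $0$ if there is none. We claim that
$$t\le4mht^\rho+2M\bar\tau(t). \tag{3.1}$$
Let $t_n$ be the first mesh point with $t_n\ge t$. If $t_n\le2t$, the steps not exceeding $2ht^\rho$ have total length at least $t/2$, which gives (3.1). If $t_n>2t$, then $\tau_n>t_n/2$, and so $\tau_n\le ht_n^\rho$. Hence $t^{1-\rho}\le t_n^{1-\rho}<2h$, and (3.1) holds again.

Define the nondecreasing sequence
$$Y_0=(8mh)^{1/(1-\rho)},\qquad Y_j=8MhY_{j-1}^\rho.$$
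For $Y_0<t\le1$, Eq. (3.1) gives $t<4M\bar\tau(t)$. We show by induction that at least $j+1$ regular sizes are at most $2ht^\rho$ whenever $Y_j<t\le1$.

For $j=0$, this holds because $\bar\tau(t)>0$. For $j\ge1$, we have $\bar\tau(t)>Y_j/(4M)=2hY_{j-1}^\rho$. Choose $t'\in(Y_{j-1},t]$ with $2h(t')^\rho<\bar\tau(t)$. The induction hypothesis at $t'$ supplies $j$ sizes, and $\bar\tau(t)$ is a further one.

There are at most $K$ sizes, so $Y_K\ge1$. Since $Y_K^{1-\rho}=8hM^{1-\rho^K}m^{\rho^K}$, the lower bound follows.

*Upper bound.* We check the first hypothesis of Lemma 3.1 for $u=E_\beta(-\lambda t^\beta)$, with $\alpha=\theta\beta$ and $N=C\lambda^\theta$. If $t_{j-1}\ge t_j/2$, it follows from (2.2) with $i=2$. Otherwise $\tau_j>t_j/2$, and it follows from
$$|u(t_j)-u(s)|\le C\lambda^\theta(t_j^\alpha-s^\alpha)\le C\lambda^\theta t_j^{\alpha-1}(t_j-s),$$
which also bounds the slope of $\Pi u$. Thus $\mathcal E_\theta\le Ch^p$ on any mesh with $\tau_j\le ht_j^\rho$ for all $j$.

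For $M=1$, a single step suffices. For $M\ge2$ we may assume $K\le M/2$, because $M^{\rho^{\lfloor M/2\rfloor}}$ is bounded. Put
$$r=\frac1{1-\rho},\qquad \Lambda=(M/m)^{\rho^K},\qquad S_i=\big(2^{-i}\Lambda^{1-\rho^{-i}}\big)^r .$$
Then $1=S_0>\cdots>S_K$ and $S_i=2^{r-1-i}\Lambda S_{i+1}^\rho$.

On $[0,S_K]$, take $t_j=S_K(j/m)^r$. These steps satisfy $\tau_j\le rS_K^{1-\rho}t_j^\rho/m\le r\Lambda t_j^\rho/M$.

For $0\le i<K$, divide $[S_{i+1},S_i]$ into $\lceil2^{-i-2}M\rceil$ equal steps. This uses at most $K+M/2\le M$ steps, and each satisfies $\tau_j\le2^{r+1}\Lambda t_j^\rho/M$. We may therefore take $h=2^{r+1}\Lambda/M$. $\square$

**Remark 1.** For any fixed $K$, the error $O(M^{-(2-\beta)})$ requires $m\ge cM$. In particular, no choice of $T_0$ or of the mesh on $[0,T_0]$ makes the starting block of [13] asymptotically smaller at this accuracy. For $m=1$, the full order is attainable exactly when
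$$K\ge\frac{\log\log M}{\log(1/\rho)}-O(1).$$

### 3.2. A lower bound for every starting block

We now consider the general scheme (2.7), with $L1$ or BDF weights. The idea is that an accurate scheme yields good approximations of many Cauchy kernels $1/(\sigma+x)$, all with the same denominator $Q$. Two lemmas are needed.

**Lemma 3.3.** *For $|\psi|\le\pi$, let $G_\psi(y)=\log\left|\dfrac{e^{y+i\psi}+1}{e^{y+i\psi}-1}\right|$. Then $\int_{\mathbb R}G_\psi(y)\,dy=\pi(\pi/2-|\psi|)$.*

**Proof.** For $y\ne0$, we have $G_\psi(y)=2\sum_{n\text{ odd}}e^{-n|y|}\cos(n\psi)/n$. The integral is $4\sum_{n\text{ odd}}\cos(n\psi)/n^2$, which is the Fourier series of $\pi(\pi/2-|\psi|)$. $\square$

For a bounded sequence $v$ and $\operatorname{Re}s>0$, write $\hat v(s)=\sum_{k\ge1}e^{-s(k+d)}v_k$. Let $u_k(x)=E_\beta(-x(k+d)^\beta)$.

**Lemma 3.4.** *If $\operatorname{Re}s>0$, $|s|\le1$ and $0<x\le1$, then*
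$$\hat u(s,x)=\frac{s^{\beta-1}}{s^\beta+x}+H(s,x),$$
*where $H(s,\cdot)$ is analytic in $|x|\le1$ and $|H|\le C$ there.*

**Proof.** Represent $u_k$ by Laplace inversion on the rays $\arg z=\pm3\pi/4$ and sum the geometric series. This gives
$$\hat u(s,x)=\frac1{2\pi i}\int\frac{e^{(z-s)(1+d)}}{1-e^{z-s}}\,\frac{z^{\beta-1}}{z^\beta+x}\,dz .$$
Replace the part $|z|\le2$ of the contour by the arc $|z|=2$, $|\arg z|\le3\pi/4$. The only pole crossed is $z=s$, and it contributes $s^{\beta-1}/(s^\beta+x)$.

On the new contour, $|1-e^{z-s}|\ge c$. Moreover, $|z^\beta+x|\ge(1-2^{-\beta})|z|^\beta$ for all complex $|x|\le1$. The integrand decays exponentially, so the remaining integral has the stated properties. $\square$

**Theorem 3.2.** *Let $0\le\theta\le1$. Every scheme (2.7) with a starting block of size $m\ge0$ satisfies*
$$\max\{\mathcal E_\theta,\tau^p\}\ge(m+2)^{-C}\,\tau^{\theta\beta}e^{-\mu\sqrt m}.$$

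**Proof.** Put
$$\varepsilon=\max\{\tau^{-\theta\beta}\mathcal E_\theta,\tau^\gamma\},\qquad L=\log(1/\varepsilon),\qquad g=\gamma/\beta,\qquad x_1=\varepsilon^{1/g}.$$
We must show that $L\le\mu\sqrt m+C\log(m+2)$. We may therefore assume that $L$ exceeds a large constant.

Since $x_1\ge\tau^\beta$, the polynomial $Q$ has no zero in $\mathcal I=[x_1,1/e]$, and
$$|U_k(x)-u_k(x)|\le\varepsilon x^\theta\qquad(x\in\mathcal I). \tag{3.2}$$
Set $U_k=u_k$ for $k>M$. Then (3.2) holds for all $k$, and $|U_k|\le2$.

*Step 1: a family of small rational functions.* Let $\sigma=s^\beta$, where
$$L^3x_1\le|\sigma|\le2L^{-2},\qquad|\arg s|\le\pi/2-1/L. \tag{3.3}$$
Then $|s|\ge L^3\tau$ and $\operatorname{Re}s\ge|s|/(2L)$. Hence $e^{-M\operatorname{Re}s}\le e^{-L^2/4}\le\varepsilon x_1^2$. Define
$$\ell_s(x)=\sum_{k=1}^Me^{-s(k+d)}[(W+x)U(x)]_k .$$
The same sum over all $k\ge1$ equals $(a(s)+x)\hat U(s,x)$. Thus, for $x\in\mathcal I$,
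$$|\ell_s(x)-(a(s)+x)\hat u(s,x)|\le\frac{|a(s)+x|\,\varepsilon x^\theta+Ce^{-M\operatorname{Re}s}}{\operatorname{Re}s}\le\frac{CL\varepsilon}{|s|}(|\sigma|+x)^{1+\theta}. \tag{3.4}$$

By Lemma 3.4,
$$(a(s)+x)\hat u(s,x)=\frac{\Delta_s}{\sigma+x}+s^{\beta-1}+(a(s)+x)H(s,x),\qquad \Delta_s=s^{\beta-1}(a(s)-\sigma).$$
Since $c_*\ne0$ in (2.6), we have $|\Delta_s|\ge c|s|^{2\beta+p-1}$.

Let $H_J$ be the Taylor polynomial of $H(s,\cdot)$ of degree $J=\lceil L\rceil$. On $\mathcal I$ we have $|H-H_J|\le Cx^{J+1}\le C\varepsilon x$. Put
$$R_s(x)=1+\frac{\sigma+x}{\Delta_s}\Big[s^{\beta-1}+(a(s)+x)H_J(s,x)-\ell_s(x)\Big].$$
Then (3.4) gives
$$|R_s(x)|\le CL\varepsilon|\sigma|^{-g}(1+x/|\sigma|)^3\qquad(x\in\mathcal I). \tag{3.5}$$
On the other hand, $R_s(-\sigma)=1$ whenever $Q(-\sigma)\ne0$.

By (2.8), the poles of $R_s$, with multiplicity, belong to a list that does not depend on $s$. The list consists of the $m$ zeros of $Q$ and $J+2$ copies of $\infty$.

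*Step 2: the maximum principle.* The function
$$\Phi(\xi)=\frac{x_1-\xi^2}{1-e\xi^2}$$
maps $\operatorname{Re}\xi>0$ conformally onto the complement of $\mathcal I$ in the Riemann sphere. Let $\zeta_1,\dots,\zeta_n$ be the preimages of the list, where $n=m+J+2$. Put
$$\psi=\beta(\pi/4-1/L),\qquad\xi_\pm=te^{\pm i\psi},\qquad L^2\sqrt{x_1}\le t\le1/L .$$
For either sign, $\sigma:=-\Phi(\xi_\pm)=\xi_\pm^2(1+O(L^{-2}))$. Hence $s=\sigma^{1/\beta}$ satisfies (3.3).

Consider $F(\xi)=R_s(\Phi(\xi))(1+\xi/t)^{-6}$. On the imaginary axis, $\Phi(\xi)\in\mathcal I$ and $\Phi(\xi)\le x_1+|\xi|^2$. By (3.5), $|F|\le CL\varepsilon t^{-2g}$ there. Also $F(\infty)=0$, and $|F(\xi_\pm)|\ge2^{-6}$ for all but finitely many $t$.

The maximum principle, applied to $F(\xi)\prod_j(\xi-\zeta_j)/(\xi+\bar\zeta_j)$, now yields
$$\sum_{j=1}^n\log\left|\frac{\xi_\pm+\bar\zeta_j}{\xi_\pm-\zeta_j}\right|\ge L+2g\log t-\log(CL). \tag{3.6}$$

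*Step 3: integration over the scales.* Add the two inequalities (3.6) and integrate against $dt/t$. The right-hand side gives at least $L^2/(2g)-CL\log L$.

Each term on the left is nonnegative, so we may extend its integral to $(0,\infty)$. Note that $|\xi_\pm+\bar\zeta_j|=|\xi_\mp+\zeta_j|$. By Lemma 3.3, the index $j$ then contributes
$$\pi\big(\pi-|\psi-\arg\zeta_j|-|\psi+\arg\zeta_j|\big)\le\pi(\pi-2\psi)=\frac{\pi^2(2-\beta)}2+\frac{2\pi\beta}L .$$
Since $\mu^2=\pi^2(2-\beta)g$, we obtain
$$L^2-CL\log L\le\mu^2(1+C/L)(m+L+3).$$
Therefore $L^2-CL\log L\le\mu^2m$, with a larger $C$. This first gives $L\le C\sqrt m$, and then $L\le\mu\sqrt m+C\log(m+2)$. $\square$

In particular, a starting block of bounded size cannot give a uniform order above $\theta\beta$, whatever its coefficients are.

### 3.3. A diagonal starting block

We next show that Theorem 3.2 is sharp. The construction uses a product of Newman type with tapered nodes.

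**Lemma 3.5.** *Let $\nu,z_0>0$, $n\ge2$, $z_j=z_0e^{\pi\sqrt{j/\nu}}$ and $\mathcal N(z)=\prod_{j=1}^n\frac{z-z_j}{z+z_j}$. If $0<|z|\le z_n/n$ and $\psi=|\arg z|\le\pi/2$, then*
$$|\mathcal N(z)|\le C_\nu n^2\min\big\{1,(z_0/|z|)^{\nu(1-2\psi/\pi)}\big\}.$$

**Proof.** Since $|\mathcal N(z)|\le1$, we may assume $Y=\log(|z|/z_0)>0$. With $y_j=\pi\sqrt{j/\nu}$, we have $-\log|\mathcal N(z)|=\sum_jG_\psi(y_j-Y)$. The function
$$G_\psi(y)=\frac12\log\frac{\cosh y+\cos\psi}{\cosh y-\cos\psi}$$
is even and nonincreasing in $|y|$. It lies between $0$ and $\log\coth(|y|/2)$.

Let $\tilde G=\min\{G_\psi,\log n\}$. Its total variation is at most $2\log n$. By Lemma 3.3, $\int\tilde G\ge\pi(\pi/2-\psi)-C/n$. Comparing the sum with an integral in $j$ gives
$$-\log|\mathcal N(z)|\ge\frac{2\nu}{\pi^2}\int_0^{y_n}y\,\tilde G(y-Y)\,dy-2\log n .$$

The integrand is nonpositive for $y<0$. Its integral over $y>y_n$ is at most $C(1+y_n)/n\le C_\nu$, because $y_n-Y\ge\log n$. Its integral over $\mathbb R$ equals $Y\int\tilde G$, by evenness. Since $Y\le y_n\le C_\nu\sqrt n$, we obtain
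$$-\log|\mathcal N(z)|\ge\nu(1-2\psi/\pi)Y-2\log n-C_\nu. \qquad\square$$

For $l\in\{0,1\}$ and $x>0$, let $v$ solve $\partial_t^\beta v+xv=t^l$ with $v(0)=0$. Put $\boldsymbol v=(v(k))_{k\ge1}$ and define the defect
$$\boldsymbol d_l(x)=(W+x)\boldsymbol v-(k^l)_{k\ge1}.$$
The case $l=1$ is needed only in Section 4.

**Lemma 3.6.** *Let $0\le\theta\le1$ and $g=(p-l)/\beta-\theta>0$. For all sufficiently large $m$, there are $z_1,\dots,z_m>0$ and real bounded sequences $\boldsymbol w_1,\dots,\boldsymbol w_m$ such that*
$$\Big\|\boldsymbol d_l(x)-\sum_{j=1}^m\frac{\boldsymbol w_j}{x+z_j}\Big\|_\infty\le m^C x^\theta e^{-\pi\sqrt{(2-\beta)gm}}\qquad\text{for all }x>0.$$

**Proof.** Put $J=\lceil\sqrt m\rceil$ and $n=m-J$.

*Step 1: a Cauchy integral for the defect.* Let the contour $\mathcal C_0$ consist of the right unit semicircle and the half-lines $\pm i+ye^{\pm i(\pi/2+1/n)}$, $y\ge0$. With $\boldsymbol e(s)=(e^{sk})_{k\ge1}$, Laplace inversion gives, componentwise,
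$$\boldsymbol d_l(x)=\frac1{2\pi i}\int_{\mathcal C_0}\frac{(W-s^\beta)\boldsymbol e(s)}{s^{l+1}(s^\beta+x)}\,ds .$$
On the half-lines, $\|\boldsymbol e(s)\|_\infty=e^{\operatorname{Re}s}$. On the semicircle, we write
$$[(W-s^\beta)\boldsymbol e(s)]_k=(a(s)-s^\beta)e^{sk}-\sum_{j\ge0}\omega_{k+j}e^{-js}.$$
The last sum is bounded uniformly in $k$. For the first term, we move the path to the segment $[-i,i]$, where $|e^{sk}|=1$. Eq. (2.6) justifies this at the origin.

Let $\mathcal C=\mathcal C_0\cup[-i,i]$ and $\sigma=s^\beta$. Since $\beta+p-l=\beta(1+\theta+g)$, we have obtained
$$\boldsymbol d_l(x)=\int_{\mathcal C}\frac{\Psi(s)}{\sigma+x}\,\frac{ds}s,\qquad\|\Psi(s)\|_\infty\le C|\sigma|^{1+\theta+g}\min\{1,e^{\operatorname{Re}s}\}, \tag{3.7}$$
where $\Psi$ does not depend on $x$. For large $n$, we have $|\arg\sigma|\le\beta(\pi/2+1/n)\le\pi/2$ on $\mathcal C$.

*Step 2: the poles.* Put
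$$\nu=\frac g{2-\beta},\qquad q=\lceil\theta+\nu\rceil,\qquad b=q-\theta-\nu\in[0,1),\qquad z_0=n^5e^{-\pi\sqrt{n/\nu}} .$$
Take $z_1,\dots,z_n$ from Lemma 3.5, so that $z_n=n^5$. Choose $z_{n+1},\dots,z_m\in[n^3,2n^3]$ so that all $m$ numbers are distinct. Define
$$R(x)=x^q\,\mathcal N(x)\prod_{j=n+1}^m\frac{z_j}{x+z_j}.$$
We claim that
$$|R(x)|\le Cn^2z_0^\nu\,x^{\theta+b}\qquad(x>0). \tag{3.8}$$
For $x\le n^4$, this follows from Lemma 3.5. For $x>n^4$ and large $n$, it follows from
$$|R(x)|\le x^q(2n^3/x)^J\le x^{\theta+b}n^{4\nu}(2/n)^J\le x^{\theta+b}z_0^\nu .$$

Now let $s\in\mathcal C$ with $|s|\le n^2$. We have $1/\mathcal N(-\sigma)=\mathcal N(\sigma)$ and $\prod_{j>n}|1-\sigma/z_j|\le C$. The exponent in Lemma 3.5 is at least $\nu(1-\beta)-C/n=g-\nu-C/n$. Since $\log(|\sigma|/z_0)\le C\sqrt n$, it follows that
$$\frac1{|R(-\sigma)|}\le Cn^2|\sigma|^{-q}\min\{1,(z_0/|\sigma|)^{g-\nu}\}. \tag{3.9}$$

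*Step 3: the approximation.* In (3.7), replace $1/(\sigma+x)$ by
$$\frac{1-R(x)/R(-\sigma)}{\sigma+x}\quad\text{if }|s|\le n^2,\qquad\qquad\frac{z_m}{\sigma(x+z_m)}\quad\text{if }|s|>n^2 .$$
For large $n$, both expressions are linear combinations of the functions $1/(x+z_j)$. The coefficients are $O(|\sigma|^{-q})$ as $\sigma\to0$, and $q<1+\theta+g$. Thus the new integral converges and has the form $\sum_j\boldsymbol w_j/(x+z_j)$.

For the part $|s|\le n^2$, we use (3.7)–(3.9) and $|\sigma+x|\ge x^b|\sigma|^{1-b}$. The error is at most
$$Cn^4x^\theta z_0^\nu\int_{\mathcal C,\ |s|\le n^2}\min\{|\sigma|,z_0\}^{g-\nu}\,\frac{|ds|}{|s|}\le Cn^5x^\theta z_0^g .$$

For $|s|>n^2$, we have $\operatorname{Re}s\le-|s|/(2n)$ and
$$\left|\frac1{\sigma+x}-\frac{z_m}{\sigma(x+z_m)}\right|=\frac{x|\sigma-z_m|}{|\sigma|\,|\sigma+x|\,(x+z_m)}\le2\min\{x,1\}.$$
This part contributes at most $n^Ce^{-n/2}x^\theta$.

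Finally, $z_0^g=n^{5g}e^{-\pi\sqrt{(2-\beta)gn}}$ and $\sqrt n\ge\sqrt m-2$. Taking real parts of the $\boldsymbol w_j$ does not increase the error. $\square$

Take $z_j$ and $\boldsymbol w_j=(w_{kj})_k$ from Lemma 3.6 with $l=0$. With $\tau=1/M$ and $t_k=k\tau$, our scheme is
$$(\tau^{-\beta}z_jI-B)y_j=Bu_0+f(0),\qquad1\le j\le m, \tag{3.10a}$$
$$\tau^{-\beta}\sum_{i=1}^k\omega_{k-i}(u^i-u_0)-Bu^k=f(t_k)+\tau^{-\beta}\sum_{j=1}^mw_{kj}y_j,\qquad1\le k\le M. \tag{3.10b}$$
For $f=0$ it has the form (2.7), with $d=k_0=0$ and a positive diagonal matrix $A_{11}$.

**Theorem 3.3.** *Let $0\le\theta\le1$. There is $m_0$ such that, for all $m\ge m_0$ and all $M$, the scheme (3.10) satisfies*
$$\mathcal E_\theta\le m^C\,\tau^{\theta\beta}e^{-\mu\sqrt m}.$$

**Proof.** Let $B=-\lambda$, $u_0=1$ and $x=\lambda\tau^\beta$. The exact values are $\boldsymbol 1-x\boldsymbol v$, where $(W+x)\boldsymbol v=\boldsymbol 1+\boldsymbol d_0(x)$.

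Eq. (3.10a) gives $y_j=-x/(x+z_j)$. Hence the computed values are $\boldsymbol 1-x\boldsymbol V$, where $(W+x)\boldsymbol V=\boldsymbol 1+\sum_j\boldsymbol w_j/(x+z_j)$. The error is therefore
$$x(W+x)^{-1}\Big(\boldsymbol d_0(x)-\sum_j\frac{\boldsymbol w_j}{x+z_j}\Big).$$
Apply Lemmas 2.1 and 3.6, with $g=\gamma/\beta$ and $x^\theta=\lambda^\theta\tau^{\theta\beta}$. $\square$

The two bounds determine the size of the smallest starting block.

**Theorem 3.4.** *Fix $0\le\theta\le1$, $C_0>0$ and the $L1$ or BDF weights. Let $m^*(M)$ be the least $m$ for which some scheme (2.7) satisfies $\mathcal E_\theta\le C_0M^{-p}$. Then, as $M\to\infty$,*
$$m^*(M)=\frac{\beta(p-\theta\beta)}{\pi^2(2-\beta)}\log^2M+O(\log M\,\log\log M).$$

**Proof.** By Theorem 3.2, it is necessary that $\mu\sqrt m+C\log(m+2)\ge\gamma\log M-O(1)$. By Theorem 3.3, it is sufficient that $\mu\sqrt m-C\log m\ge\gamma\log M+O(1)$. Hence $\sqrt{m^*}=(\gamma/\mu)\log M+O(\log\log M)$. Square this relation and use (1.2). $\square$

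**Remark 2.** For the $L1$ scheme, the leading constant is $\beta/\pi^2$ if $\theta=0$, and $2\beta(1-\beta)/(\pi^2(2-\beta))$ if $\theta=1$. The systems (3.10a) are symmetric positive definite and independent of each other. The matrix of Eq. (3.10b) is block Toeplitz over the whole time interval, so the solvers of [10,11] and the $\alpha$-circulant preconditioner of [13] apply to it. The coupling has $O(M\log^2M)$ coefficients, whereas a graded start of full order has at least $cM^2$.

## 4. Extension to the inhomogeneous form of Eq. (1.1)

In this section we use the $L1$ weights and allow $f\in C^2([0,1])$. If $\beta\ge1/2$, we keep the scheme (3.10) and set $m'=0$.

If $\beta<1/2$, we take $m'$ further nodes $z_j'$ and weights $w_{kj}'$ from Lemma 3.6 with $l=\theta=1$. We solve
$$(\tau^{-\beta}z_j'I-B)y_j'=\tau f'(0),\qquad1\le j\le m',$$
and add $\tau^{-\beta}\sum_jw'_{kj}y_j'$ to the right-hand side of Eq. (3.10b). The starting block is still diagonal.

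**Theorem 4.1.** *Let $0\le\theta\le1$ and $f\in C^2([0,1])$. The sizes $m$ and $m'$ can be chosen with*
$$m+m'=\frac{\beta\big(\gamma+\max\{1-2\beta,0\}\big)}{\pi^2(2-\beta)}\log^2M+O(\log M\log\log M)$$
*so that, for every symmetric $B\le-I$,*
$$\max_{1\le k\le M}\|u^k-u(t_k)\|\le C\tau^{2-\beta}\big(\|u_0\|_\theta+\|f\|_{C^2}\big).$$

**Proof.** By linearity, we treat three parts of the data separately.

First take the initial value $u_0$ and the constant source $f(0)$. The scheme reproduces the stationary solution $-B^{-1}f(0)$. Hence the error is at most $\mathcal E_\theta\|u_0+B^{-1}f(0)\|_\theta\le\mathcal E_\theta(\|u_0\|_\theta+\|f(0)\|)$. We choose $m$ as in the proof of Theorem 3.4, so that $\mathcal E_\theta\le\tau^{2-\beta}$.

Next, if $\beta<1/2$, take zero initial value and the source $tf'(0)$. For $B=-\lambda$ and $f'(0)=1$, the error equals
$$\tau^{1+\beta}(W+x)^{-1}\Big(\sum_j\frac{\boldsymbol w_j'}{x+z_j'}-\boldsymbol d_1(x)\Big).$$
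By Lemmas 2.1 and 3.6, its maximum norm is at most
$$\tau^{1+\beta}(m')^C\exp\big(-\pi\sqrt{(2-\beta)(1-2\beta)m'/\beta}\big).$$
This is at most $\tau^{2-\beta}$ for some $m'=\frac{\beta(1-2\beta)}{\pi^2(2-\beta)}\log^2M+O(\log M\log\log M)$.

The remaining source $\tilde f$ has $\tilde f(0)=0$, and also $\tilde f'(0)=0$ if $\beta<1/2$. For this part the starting unknowns vanish, and the scheme is the plain $L1$ scheme. The solution is $u=S*\tilde f$, where $S(t)=t^{\beta-1}E_{\beta,\beta}(t^\beta B)$ satisfies $\|S(t)\|\le Ct^{\beta-1}$. Thus $u''=S\tilde f'(0)+S*f''$, and in both cases $\|u''(t)\|\le Ct^{-\beta}\|f\|_{C^2}$. On the $j$th cell,
$$\|(\Pi u-u)(s)\|\le(t_j-s)\int_{t_{j-1}}^{t_j}\|u''(t)\|\,dt\le C\tau(t_j-s)t_j^{-\beta}\|f\|_{C^2}.$$
Lemma 3.1 with $\alpha=p$ and $h=\tau$ completes the proof. $\square$

For $\beta\ge1/2$, the leading constant in Theorem 4.1 is optimal, since it is already required for $f=0$. For $\beta<1/2$, our lower bound shows only that the order $\log^2M$ is optimal.

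## 5. Concluding remarks

We have determined how much of the all-at-once system must lie outside the Toeplitz block if the full order is required at every time level. For the $L1$ scheme with $\theta>0$ and one repeated step size, a fixed fraction of the steps must be nonuniform, as in [13]. Alternatively, $\Theta(\log\log M)$ uniform pieces are necessary and sufficient. When the coefficients of the starting block are free, its size drops to the explicit multiple of $\log^2M$ in Theorem 3.4, and the block can be diagonal.

The lower bounds concern the worst case over $B$. They do not cover coefficients tuned to one known spectrum. Theorems 3.2 and 3.3 agree only up to a power of $m$, so the second term in Theorem 3.4 remains open. Our analysis assumes exact arithmetic, and we report no numerical experiments. The stable computation of the weights $w_{kj}$ and the semilinear problem are left for future work.
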